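\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}_p^+}

\title{\bf Sharp convergence and divergence theorems beyond the settling time
for stochastic nonlinear systems with a sign-changing gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lyapunov inequality $\cL V\le\mu(t)V^\kappa$, with $0<\kappa<1$ and a
continuous deterministic gain $\mu$ that may change sign, has been proposed as
a test for finite-time stability. It does not keep a solution at the origin,
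and this paper determines what it guarantees in the long run. Firstly, $EV$ is
bounded in terms of a relaxed $p$-variation $\cS$ of the integrated gain, where
$p=1/(1-\kappa)$, and $V$ converges almost surely when $\cS$ is finite.
Secondly, these results are exact for $\kappa>1/2$. On each finite horizon,
$\cS$ equals the supremum of $EV$ over all systems with such a Lyapunov
function and all solutions issued from the origin. If $\int\mu\to-\infty$, all
solutions of all these systems tend to zero almost surely if and only if
$\cS<\infty$. When $\cS=\infty$, some scalar system has an almost surely
unbounded solution. Finally, we give explicit tests for $\cS<\infty$ and show
that finite upward $p$-variation is necessary but not sufficient.
\end{abstract}

\noindent\emph{Keywords.} Stochastic nonlinear systems; indefinite Lyapunov
derivative; almost sure convergence; stochastic Bihari inequality;
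$p$-variation.

\section{Introduction}

Finite-time control has two aims: the state should reach the equilibrium, and
it should stay there. For deterministic systems both follow from the inequality
$\dot V\le-cV^\kappa$ with $c>0$ and $0<\kappa<1$ \cite{BB}. For It\^o systems
the corresponding condition is $\cL V\le-cV^\kappa$ \cite{Yin}, and weaker
versions were found in \cite{Yu19,Yu21}. The second aim is then met because a
nonnegative supermartingale cannot leave zero \cite{Yu19}.

For time-varying systems it is useful to let the derivative of $V$ be positive
part of the time. This was done with uniformly asymptotically stable functions
(UASFs) in \cite{Zhou,ZL}. Zhang and Yao \cite{ZY} carried the idea to the
finite-time setting. They assumed $\cL V\le\mu(t)V^\kappa$ with a UASF $\mu$
and bounded the mean of the first time at which the state is zero. However, a
solution can leave the origin again whenever $\mu$ is positive (Remark
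\ref{r:restart}). This raises the question studied here: \emph{how large can
$V$ become through repeated restarts, and for which gains must the state still
tend to zero?} Without noise it is enough that the restarts become small. With
noise, each small restart has some chance of growing into a large excursion.

The available estimates discard the negative part of the gain. The
Robbins--Siegmund theorem \cite{RS} and its continuous-time form
\cite[Chapter 1]{Mao} give convergence if $\int^\infty\mu_+dt<\infty$. The
concave stochastic Bihari inequality of Geiss \cite[Theorem 3.1]{Geiss} needs a
nondecreasing integrator, so it also has to be applied to $\mu_+$. Liu, Xie and
Zhang \cite{LXZ} removed summability from the Robbins--Siegmund theorem by
restricting the increments of the process, and obtained convergence to a
bounded set. They also showed that rare large jumps cause divergence without
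such a restriction. Koolen, P\'erez-Ortiz and Lardy \cite{KPL} found the exact
maximal inequality for supermartingales above a monotone moving floor.

We solve the signed problem with no restriction on the noise. The answer is a
functional $\cS$ of $\mu$, obtained from Wiener's $p$-variation \cite{Wiener}
by replacing disjoint intervals with overlapping monotone weights. It gives a
moment bound and a convergence theorem for all $\kappa\in(0,1)$. Both are exact
among nonnegative It\^o processes obeying the inequality, and for
$\kappa>1/2$ they are exact already among scalar systems with $V=x^2$. The
range $\kappa>1/2$ contains all the examples of \cite{ZY}. As an illustration,
take $\kappa=2/3$ and $\mu(t)=2(1+t)^{-\alpha}-|\sin2t|$, where $\alpha=1$
gives the gain in Example 1 of \cite{ZY}. Noise-free systems converge for every
$\alpha>0$, and the classical condition requires $\alpha>1/2$. The exact
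condition turns out to be $\alpha>1/6$.

Section 2 introduces $\cS$ and its dual form. Convergence is treated in Section
3 and divergence in Section 4. Section 5 contains explicit tests and two
examples, and Section 6 closes the paper.

\medskip
\noindent\textbf{Notations:} $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The indicator
of a set $A$ is $\one_A$. $\mathcal K_\infty$ is the class of increasing
homeomorphisms of $[0,\infty)$. Throughout, $\kappa\in(0,1)$ is fixed, and
$p=1/(1-\kappa)$ and $q=1/\kappa$ are conjugate exponents. Step functions are
right-continuous and have finitely many jumps. For a step function $h$ and a
function $\omega$, the integral $\int h\,d\omega$ is defined by linearity from
$\int\one_{[s,t)}d\omega=\omega(t)-\omega(s)$.

\section{Preliminaries}

We study It\^o systems
\begin{equation}\label{e:sys}
dx(t)=f(t,x(t))\,dt+g(t,x(t))\,dW(t),\qquad x(t_0)=x_0\in\mathbb R^d,
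\end{equation}
where $W$ is a Wiener process for a filtration $\{\cF_t\}$ with the usual
conditions, and $f,g$ are continuous and vanish at $x=0$. A solution is a
continuous weak or strong solution on $[t_0,\infty)$. Uniqueness is not
assumed. Write $\cL V=V_t+V_xf+\frac12\mathrm{Tr}(g^TV_{xx}g)$. The Lyapunov
condition is that some $V\in C^{1,2}$ satisfies
\begin{equation}\label{e:lyap}
\underline\gamma(|x|)\le V(t,x)\le\bar\gamma(|x|),\qquad
\cL V(t,x)\le\mu(t)V(t,x)^\kappa+e(t).
\end{equation}
Here $\underline\gamma,\bar\gamma\in\mathcal K_\infty$, and $\mu$ and $e\ge0$
are continuous and deterministic. The setting of \cite[Theorem 1]{ZY} is $e=0$
with $\mu$ a UASF, which means that $\int_s^t\mu\le d_\mu-c_\mu(t-s)$ for all
$t\ge s\ge t_0$, with constants $c_\mu>0$ and $d_\mu\ge0$. Put
\[
M(t)=(1-\kappa)\int_{t_0}^t\mu(r)\,dr,\qquad
\Phi_{s,t}(v)=\big(v^{1/p}+M(t)-M(s)\big)_+^p .
\]
Differentiation gives
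\begin{equation}\label{e:flow}
\Phi_{s,t}(v)=v+\int_s^t\mu(r)\Phi_{s,r}(v)^\kappa\,dr .
\end{equation}

\begin{remark}\label{r:restart}
The proof of \cite[Theorem 1]{ZY} takes the state to be zero after the settling
time, in its equation (19). This does not follow from \eqref{e:lyap}. The
system $\dot x=\frac12\mu(t)x^{1/3}$ satisfies \eqref{e:lyap} with $V=x^2$,
$\kappa=2/3$ and $e=0$, yet $x(t)=(M(t)-M(s))^{3/2}$ leaves the origin at any
time $s$ with $\mu(s)>0$. If $\mu(t_0)>0$, every solution with $x_0>0$
initially lies above the one that leaves at $t_0$, so the stability assertion
of that theorem also fails. Its bound on the mean first hitting time is not
affected. No result of \cite{ZY} is used below.
\end{remark}

\begin{definition}
A continuous adapted process $X\ge0$ is \emph{admissible} if
$X(t)=v_0+\int_{t_0}^t\beta(r)\,dr+Q(t)$, where $v_0\ge0$ is a constant, $Q$ is
a continuous local martingale with $Q(t_0)=0$, and $\beta$ is progressively
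measurable, locally integrable and satisfies $\beta\le\mu X^\kappa+e$.
\end{definition}

Under \eqref{e:lyap}, It\^o's formula shows that $X(t)=V(t,x(t))$ is
admissible for every solution.

\begin{definition}
Let $t_0\le a<b\le\infty$. A \emph{profile} on $[a,b]$ \emph{starting at} $s$
is a finite sum $u=\sum_jc_j\one_{[s,t_j)}$ with $c_j\ge0$ and finite times
$a\le s\le t_j\le b$. Thus $u$ is a step function that vanishes before $s$ and
is nonincreasing from $s$ on. The \emph{relaxed $p$-variation} of $M$ is
\begin{equation}\label{e:S}
\cS[a,b]=\sup\Big\{\sum_i\Big(\int u_i\,dM\Big)_+^p:\ \sum_iu_i(t)^p\le1
\text{ for all }t\Big\},
\end{equation}
where the supremum is over finite families of profiles on $[a,b]$ with
arbitrary starting points. We write $\cS=\cS[t_0,\infty]$. A \emph{clock} on
$[a,b]$ is a bounded nondecreasing function $\omega$ such that
\begin{equation}\label{e:clock}
\Big(\int u\,dM\Big)_+^p\le\int u^p\,d\omega\quad
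\text{for every profile $u$ on $[a,b]$.}
\end{equation}
\end{definition}

If only indicators of disjoint intervals $[s_i,t_i)$ are allowed in
\eqref{e:S}, one obtains the upward $p$-variation
$\Var[a,b]=\sup\sum_i(M(t_i)-M(s_i))_+^p$. One may think of $u_i(t)^p$ as the
probability that a path left the origin at the starting point of $u_i$ and has
not returned by time $t$.

\begin{lemma}\label{l:S}
Let $t_0\le a<c<b\le\infty$.
\begin{itemize}
\item[(i)] $\Var[a,b]\le\cS[a,b]\le\big((1-\kappa)\int_a^b\mu_+dt\big)^p$.
\item[(ii)] $\cS[a,c]+\cS[c,b]\le\cS[a,b]\le
\big(\cS[a,c]^{1/p}+\cS[c,b]^{1/p}\big)^p$.
\item[(iii)] Every clock on $[a,b]$ has $\omega(b)-\omega(a)\ge\cS[a,b]$. If
$\cS[a,b]<\infty$, some clock gives equality.
\end{itemize}
\end{lemma}

\begin{proof}
The lower bounds in (i) and (ii) follow from \eqref{e:S}. The upper bounds
follow from Minkowski's inequality, since the restrictions of a profile to
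$[a,c)$ and $[c,b)$ are profiles. Summing \eqref{e:clock} over a family gives
the first claim in (iii).

Suppose $S=\cS[a,b]<\infty$. For a step function $h$ on $[a,b)$ set
\[
\Pi(h)=\inf\Big\{kS-\sum_i\Big(\int u_i\,dM\Big)_+^p:\ k\in\mathbb R,\
h+\sum_iu_i^p\le k\Big\},
\]
where the family of profiles is finite and may be empty. By \eqref{e:S} and
scaling, $S\inf h\le\Pi(h)\le S\sup h$. Also $\Pi$ is subadditive and
positively homogeneous. The Hahn--Banach theorem gives a linear functional
$\ell\le\Pi$. Since $\ell(h)\le S\sup h$, it is positive and $\ell(1)=S$.
Taking $h=-u^p$ and $k=0$ gives $\ell(u^p)\ge(\int u\,dM)_+^p$. Hence
$\omega(t)=\ell(\one_{[a,t)})$ is a clock with total increment at most $S$.
\end{proof}

\section{Moment and convergence theorems}

The next lemma uses a clock to turn $V$ into a function that decreases on
average, whatever the noise.

\begin{lemma}\label{l:J}
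Let $T\le\infty$, let $\omega$ be a clock on $[t_0,T]$, and let $0<\theta<1$.
Put $\tilde\omega=(1-\theta)^{1-p}\omega$ and
$\varrho(t)=\tilde\omega(T)-\tilde\omega(t)$. Let $\mathcal U_t$ be the set of
profiles $u\le1$ on $[t_0,T]$ starting at $t$, including $u=0$, and define
\[
J(t,v)=\varrho(t)+\sup_{u\in\mathcal U_t}
\Big\{\Big(v^{1/p}+\int u\,dM\Big)_+^p-\int u^p\,d\tilde\omega\Big\},
\qquad v\ge0 .
\]
Then the following statements hold.
\begin{itemize}
\item[(i)] $v\le J(t,v)-\varrho(t)\le
\min\{\theta^{1-p}v,\ (v^{1/p}+\varrho(t)^{1/p})^p\}$.
\item[(ii)] $J(t,\cdot)$ is nondecreasing, concave and
$\theta^{1-p}$-Lipschitz.
\item[(iii)] $J(t,\Phi_{s,t}(v))\le J(s,v)$ for $s<t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The choice $u=0$ gives the lower bound. The first upper bound follows from
\eqref{e:clock} and the convexity inequality
$(A+B)^p\le\theta^{1-p}A^p+(1-\theta)^{1-p}B^p$ for $A,B\ge0$. The second
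follows from $(\int u\,dM)_+^p\le\varrho(t)$.

(ii) Monotonicity is clear. Let $M^*(r)=\max_{[t,r]}M$. Given
$u=\sum_jc_j\one_{[t,t_j)}$, replace each $t_j$ by a maximum point of $M$ on
$[t,t_j]$. The new profile $u'\le u$ satisfies
$\int u\,dM\le\int u\,dM^*=\int u'\,dM$. So the supremum defining $J$ is
unchanged when $dM$ is replaced by the positive measure $dM^*$. Now $h=u^p$
ranges over the convex set $\mathcal U_t$, and
\[
(v,h)\mapsto\Big(v^{1/p}+\int h^{1/p}\,dM^*\Big)^p-\int h\,d\tilde\omega
\]
is jointly concave, by the reverse Minkowski inequality for the exponent
$1/p<1$. Its supremum over $h$ is therefore concave in $v$. By (i),
$J(t,0)=\varrho(t)$ and the slope at zero is at most $\theta^{1-p}$.

(iii) If $\Phi_{s,t}(v)=0$, the left side is
$\varrho(t)\le\varrho(s)\le J(s,v)$. Otherwise, each $u\in\mathcal U_t$ gives
the same value in $J(t,\Phi_{s,t}(v))$ as $\one_{[s,t)}+u\in\mathcal U_s$ gives
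in $J(s,v)$.
\end{proof}

\begin{theorem}\label{t:moment}
Let $X$ be admissible, let $t_0<T\le\infty$, and put
\[
B=\Big[\Big(v_0+\int_{t_0}^Te\,dt\Big)^{1/p}+\cS[t_0,T]^{1/p}\Big]^p .
\]
Then $EX(t)\le B$ for every finite $t\in[t_0,T]$, and
$P\{\sup_{t_0\le t<T}X(t)\ge R\}\le B/R$ for every $R>0$.
\end{theorem}

\begin{proof}
Assume $B<\infty$, and form $J$ from an optimal clock of Lemma
\ref{l:S}(iii). We claim that
\begin{equation}\label{e:Z}
Z(t)=J(t,X(t))+\theta^{1-p}\int_t^Te\,dr
\end{equation}
is a supermartingale.

Since $X^\kappa\le1+X$, localization, Gronwall's inequality and Fatou's lemma
show that $EX(t)$ is bounded on bounded intervals. On such an interval the
local supermartingale $X(t)-\int_{t_0}^t(\mu X^\kappa+e)\,dr$ is thus bounded
below by an integrable random variable, so it is a supermartingale. Together
with \eqref{e:flow}, this gives for $s<t$
\[
E[X(t)\mid\cF_s]\le\Phi_{s,t}(X(s))+\int_s^te\,dr+E[D_{s,t}\mid\cF_s],
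\qquad
D_{s,t}=\int_s^t|\mu(r)|\,\big|X(r)^\kappa-\Phi_{s,r}(X(s))^\kappa\big|\,dr .
\]
Jensen's inequality and Lemma \ref{l:J}(ii), (iii) now yield
\[
E[Z(t)\mid\cF_s]\le Z(s)+\theta^{1-p}E[D_{s,t}\mid\cF_s].
\]
Applying this along a partition $\{s_k\}$ of $[s,t]$ replaces $D_{s,t}$ by
$\sum_kD_{s_k,s_{k+1}}$. As the mesh tends to zero, the integrand of this sum
tends to zero pointwise, because $X$ is continuous. It is also bounded in
$L^{q}(dr\otimes P)$, and $q>1$. Hence $E\sum_kD_{s_k,s_{k+1}}\to0$, and the
claim follows.

By Lemma \ref{l:J}(i), $X\le Z$ and
\[
Z(t_0)\le\theta^{1-p}\Big(v_0+\int_{t_0}^Te\,dt\Big)
+(1-\theta)^{1-p}\cS[t_0,T].
\]
The infimum of the right side over $\theta$ is $B$, which proves the moment
bound. For the probability bound, apply the maximal inequality for nonnegative
supermartingales to $Z$ on a countable dense set of times, and use the
continuity of $X$.
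\end{proof}

\begin{theorem}\label{t:conv}
Suppose that $\cS<\infty$ and $\int_{t_0}^\infty e\,dt<\infty$. Then every
admissible process has bounded mean and converges a.s.\ to a finite limit. If
also $M(t)\to-\infty$, the limit is zero. In that case every solution of
\eqref{e:sys} tends to zero a.s.\ under \eqref{e:lyap}.
\end{theorem}

\begin{proof}
The mean is bounded by Theorem \ref{t:moment}. Take $T=\infty$ in \eqref{e:Z}.
The nonnegative supermartingale $Z$ converges a.s.\ as $t\to\infty$ through the
rationals. In particular $X\le Z$ stays bounded along large rational times.
Since $\varrho(t)\to0$, Lemma \ref{l:J}(i) gives $Z(t)-X(t)\to0$ along the
rationals. By continuity, $X$ converges a.s.

Let $M(t)\to-\infty$. Fix $s\ge t_0$ and $\delta>0$, and put
$\tau=\inf\{t\ge s:X(t)\le\delta\}$. It\^o's formula and the concavity of
$v^{1/p}$ show that
\[
X(t\wedge\tau)^{1/p}-M(t\wedge\tau)-\delta^{-\kappa}\int_s^{t\wedge\tau}e\,dr,
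\qquad t\ge s,
\]
is a continuous local supermartingale. It is bounded below by a constant, so it
has a finite limit a.s. On $\{\tau=\infty\}$ it tends to $+\infty$. Thus
$\tau<\infty$ a.s.\ for all $s$ and $\delta$, and the limit of $X$ is zero.
\end{proof}

\begin{remark}
(i) If $\mu\ge0$, then $\cS[t_0,T]=M(T)^p$ by Lemma \ref{l:S}(i), and the
probability bound in Theorem \ref{t:moment} is the power case of the weak $L^1$
estimate in \cite[Theorem 3.1]{Geiss}. For signed $\mu$ it is never worse than
that estimate applied to $\mu_+$, and it can be finite when the latter is
infinite.
(ii) If $\cS<\infty$, then $\cS[s,\infty]\le\omega(\infty)-\omega(s)\to0$ as
$s\to\infty$. So for $e=0$, a solution that starts late enough and close
enough to the origin stays close with high probability. This form of stability
survives Remark \ref{r:restart}.
\end{remark}

\section{Divergence theorem}

We now construct noise that attains $\cS$. It acts in short pulses, each of
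which imitates a fair bet on the value of $V$. The use of concave majorants to
optimize fair bets is classical in gambling theory \cite{DS}; see also the
extremal martingales in \cite{KPL}.

A \emph{schedule} consists of a locally finite family of disjoint compact time
intervals, called \emph{windows}, and a function $\sigma(t,v)$ that vanishes
when $t$ is outside the windows. On each window,
$\sigma(t,v)=\lambda(t)\varsigma(v)$, where $\lambda$ is smooth with compact
support in the interior of the window, and $\varsigma$ is Lipschitz with
compact support in $(0,\infty)$. A continuous adapted process $X\ge0$
\emph{follows} the schedule if
\begin{gather}
dX=(\mu X^\kappa+\eta)\,dt+\sigma(t,X)\,dW
\quad\text{for a progressively measurable $\eta$ with }0\le\eta\le1,
\label{e:f1}\\
X(t)\ge\Phi_{s,t}(X(s))\quad\text{whenever $(s,t)$ meets no window.}
\label{e:f2}
\end{gather}

Let $\mathcal G$ be the class of continuous nondecreasing functions
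$G:[0,\infty)\to[0,\infty)$ that are eventually constant. The least concave
majorant $\hat G$ of $G\in\mathcal G$ also lies in $\mathcal G$, and
$\hat G(0)=G(0)$.

\begin{lemma}\label{l:pulse}
Let $G\in\mathcal G$, $s<t$ and $\eps>0$. There is a schedule with one window
$[t',t]\subset(s,t]$ such that every process following it on $[s,t]$ satisfies
\[
E[G(X(t))\mid\cF_s]\ge\hat G(\Phi_{s,t}(X(s)))-4\eps .
\]
\end{lemma}

\begin{proof}
Let $G$ be constant on $[K,\infty)$. The set $\{\hat G>G\}\subset(0,K)$ is
open, and $\hat G$ is affine on each of its components. Hence the compact set
$C=\{\hat G-G\ge\eps\}$ is covered by finitely many disjoint intervals
$(\alpha_j,\beta_j)$, with $0<\alpha_j<\beta_j\le K$, on each of which $\hat G$
is affine. Put $\varsigma(v)=(v-\alpha_j)(\beta_j-v)$ on these intervals and
$\varsigma=0$ elsewhere. This function is $K$-Lipschitz.

Consider $d\zeta=\varsigma(\zeta)\,dW$ with $\zeta_0=v$. The process is either
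constant or stays in one interval $(\alpha_j,\beta_j)$, so
$E\hat G(\zeta_r)=\hat G(v)$. On that interval,
\[
\tfrac12\varsigma^2(\sqrt\varsigma)''
=-\tfrac18(\beta_j-\alpha_j)^2\sqrt\varsigma .
\]
Thus $E\sqrt{\varsigma(\zeta_r)}\to0$ as $r\to\infty$, uniformly in $v$. As
$\varsigma$ is bounded away from zero on $C$, also $P\{\zeta_r\in C\}\to0$
uniformly in $v$. We can therefore fix $\Lambda>0$ with
\begin{equation}\label{e:bet}
EG(\zeta_\Lambda)\ge\hat G(v)-2\eps\quad\text{for all }v\ge0 .
\end{equation}

Let $A=1+(K+2)^\kappa\max_{[s,t]}|\mu|$. Take $t'\in(s,t)$ with $A(t-t')<1$,
and take $\lambda$ with $\int\lambda^2dr=\Lambda$. There is no noise above $K$,
so during the window $X$ cannot cross $[K,K+1]$ or $[K+1,K+2]$. If
$X(t')>K+1$, it follows that $G(X(t))=\hat G(X(t'))$. If $X(t')\le K+1$, the
drift of $X$ is bounded by $A$ throughout the window. In that case let
$d\xi=\sigma(r,\xi)\,dW$ with $\xi(t')=X(t')$. Gronwall's inequality gives
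\[
E\big[|X(t)-\xi(t)|^2\mid\cF_{t'}\big]\le2A^2(t-t')^2\exp(2K^2\Lambda).
\]
Given $\cF_{t'}$, the variable $\xi(t)$ has the law of $\zeta_\Lambda$ started
at $X(t')$. Since $G$ is bounded and uniformly continuous, \eqref{e:bet} shows
that, for $t-t'$ small enough independently of $X$,
\[
E[G(X(t))\mid\cF_{t'}]\ge\hat G(X(t'))-3\eps .
\]
Finally, $X(t')\ge\Phi_{s,t'}(X(s))$ by \eqref{e:f2}. The function
$y\mapsto\hat G(y_+^p)$ is uniformly continuous, so
$\hat G\circ\Phi_{s,t'}\ge\hat G\circ\Phi_{s,t}-\eps$ for $t'$ close to $t$.
\end{proof}

\begin{lemma}\label{l:lower}
Let $t_0\le a<b<\infty$ and $0<\Sigma<\cS[a,b]$.
\begin{itemize}
\item[(i)] There is a schedule with finitely many windows in $(a,b]$ such that
every process following it on $[a,b]$ has $EX(b)\ge\Sigma$.
\item[(ii)] Suppose $R>0$ and $M(t)-M(s)\le R^{1/p}$ for $a\le s\le t\le b$.
Then there is such a schedule for which every process following it on $[a,b]$
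has $P\{\max_{[a,b]}X<R/2\}\le2\cdot4^pR/\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose nonzero profiles $u_i$ as in \eqref{e:S} with
$\Sigma'=\sum_i(\int u_i\,dM)_+^p>\Sigma$. After a small perturbation and
rescaling, we may assume that each $u_i$ is positive from its starting point up
to $b$. Let $a=s_0<\dots<s_n=b$ contain all their jumps.

\emph{Step 1: a backward recursion.} Let $\phi_0,\dots,\phi_n\in\mathcal G$
with $\phi_n(0)=0$; they are specified below. Define
\[
F_n=\phi_n,\qquad G_k=\hat F_k,\qquad
F_k=\max\{\phi_k,\ G_{k+1}\circ\Phi_{s_k,s_{k+1}}\}.
\]
All these functions lie in $\mathcal G$. The numbers $\pi_k=G_k(0)=F_k(0)$
satisfy $\pi_0\ge\dots\ge\pi_n=0$. Apply Lemma \ref{l:pulse} to $F_{k+1}$ on
each $[s_k,s_{k+1}]$. For every process following the resulting schedule,
backward induction gives
$E[\max_{j\ge k}\phi_j(X(s_j))\mid\cF_{s_k}]\ge F_k(X(s_k))-4(n-k)\eps$. In
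particular,
\begin{equation}\label{e:dp}
E\max_k\phi_k(X(s_k))\ge\pi_0-4n\eps .
\end{equation}

\emph{Step 2: an inequality for each profile.} Fix one of the profiles, $u$,
starting at $s_j$. Let $w_k>0$ be its value on $[s_k,s_{k+1})$ for $j\le k<n$,
and put $w_n=0$. Define
\[
z_j=0,\qquad z_{k+1}=\big(z_k+w_k(M(s_{k+1})-M(s_k))\big)_+ ,
\]
so that $z_m\ge\int_{s_j}^{s_m}u\,dM$. Let
$H_k(z,w)=w^p\,[G_k((z/w)^p)-\pi_k]$. By concavity of $G_k$, this is
nondecreasing in $w>0$. Since $G_k\ge G_{k+1}\circ\Phi_{s_k,s_{k+1}}$,
\[
H_{k+1}(z_{k+1},w_k)\le H_k(z_k,w_k)+w_k^p(\pi_k-\pi_{k+1}).
\]
Using $H_j(0,w_j)=0$ and $w_{k+1}\le w_k$, we obtain
\begin{equation}\label{e:chain}
H_m(z_m,w_{m-1})\le c(u):=\sum_{k=0}^{n-1}u(s_k)^p(\pi_k-\pi_{k+1})
\qquad(j<m\le n).
\end{equation}
Moreover $\sum_ic(u_i)\le\pi_0$, because $\sum_iu_i^p\le1$.

\emph{Step 3: proof of (i).} Take $\phi_k=0$ for $k<n$ and
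$\phi_n(v)=\min\{v,K\}$, where $K$ exceeds $(z_n/w_{n-1})^p$ for each of the
profiles. Then $H_n(z_n,w_{n-1})=z_n^p\ge(\int u\,dM)_+^p$. Summing
\eqref{e:chain} over the profiles gives $\pi_0\ge\Sigma'$. Now use
\eqref{e:dp} with $\eps$ small.

\emph{Step 4: proof of (ii).} Take $\phi_k(v)=\min\{v/R,1\}$ for all $k$. Then
$G_k\le1$ and $G_k(R)=1$, so concavity gives
\[
H_k(z,w)\ge(1-\pi_0)\min\{z^p/R,\ w^p\}.
\]
For a given profile, let $m>j$ be the first index with $z_m\ge R^{1/p}w_m$. It
exists because $w_n=0$. Since $z_{m-1}<R^{1/p}w_{m-1}$, the hypothesis on $M$
gives $z_m\le2R^{1/p}w_{m-1}$. Hence
$H_m(z_m,w_{m-1})\ge(1-\pi_0)z_m^p/(2^pR)$. The restriction of $u$ to
$[s_m,b)$ is a profile of height $w_m$, so the same hypothesis gives
$\int u\,dM\le z_m+R^{1/p}w_m\le2z_m$. Therefore
\[
(1-\pi_0)\Big(\int u\,dM\Big)_+^p\le4^pR\,c(u).
\]
Summing over the profiles gives $1-\pi_0\le4^pR/\Sigma'$. For small $\eps$,
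\eqref{e:dp} then yields
$E\min\{\max_{[a,b]}X/R,1\}\ge1-4^pR/\Sigma$, and Markov's inequality
completes the proof.
\end{proof}

\begin{theorem}\label{t:sharp}
Let $\mu$ be continuous.
\begin{itemize}
\item[(i)] For every finite $T>t_0$, the supremum of $EX(T)$ over admissible
processes with $v_0=0$ and $e=0$ equals $\cS[t_0,T]$.
\item[(ii)] If $\cS=\infty$, then for every $v_0\ge0$ there is an admissible
process with $e=0$ such that $\limsup_{t\to\infty}X(t)=\infty$ a.s.\ and
$\limsup_{t\to\infty}EX(t)=\infty$.
\item[(iii)] If $\kappa>1/2$, the processes in (i) and (ii) can be taken to be
$X=x^2$, where $x$ is a strong solution of a scalar system \eqref{e:sys} for
which $V=x^2$ satisfies $\cL V=\mu(t)V^\kappa$.
\item[(iv)] Let $\kappa>1/2$ and $\cS=\infty$, and let $e>0$ be any continuous
function. The drift of the system in (iii) can be changed by less than $e(t)$
so that the coefficients are locally Lipschitz in $x$,
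$\cL V\le\mu(t)V^\kappa+e(t)$, and the unique solution from each $x_0\ge0$ is
a.s.\ unbounded. The new drift does not vanish at the origin.
\end{itemize}
\end{theorem}

\begin{proof}
First we show that every schedule is followed, from any $v_0\ge0$, by a process
with $\eta=0$ that is adapted to $W$. On a gap between windows beginning at
time $s$, put $X=Y^p$ with
\[
Y(t)=M(t)-\min\Big\{M(s)-X(s)^{1/p},\ \min_{[s,t]}M\Big\}.
\]
Then $Y\ge0$ is locally Lipschitz, $\dot Y=\dot M$ on $\{Y>0\}$, and $Y-M$ is
nondecreasing. This gives \eqref{e:f1} and \eqref{e:f2}. On a window, the
coefficients are locally Lipschitz on $(0,\infty)$ and have linear growth.
There we solve \eqref{e:f1} until $X$ is zero, and then keep $X=0$ until the
window ends. The resulting process is admissible with $e=0$.

(i) This now follows from Theorem \ref{t:moment} and Lemma \ref{l:lower}(i).

(ii) Let $D=\sup_{s\le t}(M(t)-M(s))$. If $D=\infty$, use no windows; then
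\eqref{e:f2} gives both claims. Suppose $D<\infty$. By Lemma \ref{l:S},
$\cS[a,\infty]=\infty$ for every $a$, and by definition
$\cS[a,\infty]=\sup_{b<\infty}\cS[a,b]$. Put $R_k=\max\{k,D^p\}$ and
$\Sigma_k=2^{k+1}4^pR_k$. Choose $t_k\uparrow\infty$ with
$\cS[t_{k-1},t_k]>\Sigma_k$. On $[t_{k-1},t_k]$ use Lemma \ref{l:lower}(i) for
odd $k$ and Lemma \ref{l:lower}(ii) for even $k$. Every process following the
combined schedule satisfies
\[
EX(t_k)\ge\Sigma_k\quad(k\text{ odd}),\qquad
P\Big\{\max_{[t_{k-1},t_k]}X<k/2\Big\}\le2^{-k}\quad(k\text{ even}).
\]
The Borel--Cantelli lemma finishes the argument.

(iii) Define
\[
g(t,x)=\frac{\sigma(t,x^2)}{2x},\qquad
f(t,x)=\frac12\mu(t)\,\mathrm{sgn}(x)|x|^{2\kappa-1}-\frac{g(t,x)^2}{2x},
\]
with value zero at $x=0$. On bounded time intervals $g$ vanishes near $x=0$,
and $2\kappa-1>0$. Hence $f$ and $g$ are continuous. Also
$2xf+g^2=\mu|x|^{2\kappa}$. Let $x=\sqrt X$ for the process constructed above.
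It solves \eqref{e:sys} on the windows by It\^o's formula. On the gaps
$x=Y^{p/2}$ with $p/2>1$, so $\dot x=\frac12\mu x^{2\kappa-1}$.

(iv) By a partition of unity, choose a smooth $\tilde f$ with
\[
0<\tilde f(t,x)-f(t,x)<\frac{\min\{1,e(t)\}}{2+2|x|}.
\]
The coefficients $\tilde f,g$ are locally Lipschitz and have linear growth on
bounded time intervals, so solutions are global and unique. The stated bound on
$\cL V$ is immediate. A solution with $x_0\ge0$ is positive for $t>t_0$,
because $\tilde f(t,0)>0$ and $g$ vanishes near $x=0$. Thus $X=x^2$ satisfies
\eqref{e:f1} with $\eta=2x(\tilde f-f)\in[0,1]$, and $X^{1/p}-M$ is
nondecreasing on the gaps. So $X$ follows the schedule, and the proof of (ii)
applies to it.
\end{proof}

Theorems \ref{t:conv} and \ref{t:sharp} together answer the question of
Section 1.

\begin{corollary}\label{c:iff}
Let $1/2<\kappa<1$, and let $\mu$ be continuous with $M(t)\to-\infty$, for
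instance a continuous UASF. Consider all systems \eqref{e:sys} that satisfy
\eqref{e:lyap} with $e=0$, and all their solutions. The following are
equivalent:
\begin{itemize}
\item[(a)] $\cS<\infty$;
\item[(b)] every solution tends to zero a.s.;
\item[(c)] every solution is bounded with positive probability;
\item[(d)] every solution has $\sup_tEV(t,x(t))<\infty$.
\end{itemize}
\end{corollary}

\begin{remark}
One could exclude restarts by stopping every solution at the origin. Theorem
\ref{t:sharp}(iv) shows that this convention is not robust when $\cS=\infty$
and $\kappa>1/2$: a disturbance that decays as fast as we wish can make the
unique solution unbounded. When $\cS<\infty$, Theorem \ref{t:conv} tolerates
every integrable $e$. Note also that $\cS=\infty$ for every periodic gain that
is positive somewhere, however negative its mean.
\end{remark}

\section{Explicit tests and examples}

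Let $N(\eps)$ be the supremum of the number of disjoint intervals
$[s,t)\subset[t_0,\infty)$ with $M(t)-M(s)\ge\eps$. Part (ii) below has the
form of Dudley's entropy integral. Part (iii) borrows the choice of an
auxiliary measure from the theory of majorizing measures \cite[Chapter 11]{LT},
and its inequality \eqref{e:young} is of the kind studied by Sawyer
\cite{Sawyer} for monotone functions. The proofs are given in full.

\begin{theorem}\label{t:tests}
\begin{itemize}
\item[(i)] Let $t_0\le a_1<b_1<a_2<b_2<\cdots$ tend to infinity. Suppose that
$\mu\ge0$ on each $[a_k,b_k]$, that $\mu\le0$ on each $[b_k,a_{k+1}]$, and that
$M(b_k)$ is nonincreasing in $k$. With $h_k=M(b_k)-M(a_k)$, we have
$\cS[a_1,\infty]=\sum_kh_k^p$.
\item[(ii)] For every continuous $\mu$,
$\ \cS^{1/p}\le\int_0^\infty N(\eps)^{1/p}\,d\eps$.
\item[(iii)] If $\kappa>1/2$, then for every continuous $\mu$,
\[
\cS^{1/(p-1)}\le\frac1{2\kappa-1}\int_0^\infty
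\big(\eps N(\eps)\big)^{1/(p-1)}\,d\eps .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The lower bound follows from Lemma \ref{l:S}(i). Let a profile $u$ start at
$s\ge a_1$, and let $k$ be the first index with $b_k>s$. For every $t\ge s$ the
hypotheses give $M(t)-M(s)\le\int_{[s,t)\cap[a_k,b_k]}dM$. Hence, by H\"older's
inequality,
\[
\Big(\int u\,dM\Big)_+^p\le\Big(\int_{a_k}^{b_k}u\,dM\Big)^p
\le h_k^{p-1}\int_{a_k}^{b_k}u^p\,dM .
\]
Summing over a family in \eqref{e:S} gives the upper bound.

For (ii) and (iii) we may assume that $N(\eps)<\infty$ for all $\eps>0$. Fix a
family in \eqref{e:S} with starting points $s_i$ and $A_i=\int u_i\,dM>0$, and
put $\Sigma=\sum_iA_i^p$. Let
\[
\tau_i(\eps)=\inf\{t>s_i:M(t)-M(s_i)\ge\eps\}.
\]
For $h>0$ write $\{u_i>h\}=[s_i,t_i(h))$ and $d_i(h)=M(t_i(h))-M(s_i)$. Then
\begin{equation}\label{e:layer}
A_i=\int_0^\infty d_i(h)\,dh,\qquad\text{and}\qquad
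0<\eps<d_i(h)\ \Longrightarrow\ \tau_i(\eps)<t_i(h).
\end{equation}
For fixed $\eps$, put $r_0=t_0$ and let $r_k$ be the first $t>r_{k-1}$ with
$M(t)-\min_{[r_{k-1},t]}M\ge\eps$. At most $N(\eps)$ of the cells
$[r_{k-1},r_k)$ are bounded. If $s_i\in[r_{k-1},r_k)$, then
$r_k\le\tau_i(\eps)$. In particular, $s_i$ lies in a bounded cell whenever
$\tau_i(\eps)<\infty$.

(ii) With $u_i(\infty)=0$, \eqref{e:layer} gives
$A_i\le\int_0^\infty u_i(\tau_i(\eps))\,d\eps$. Also
$\sum_iu_i(\tau_i(\eps))^p\le\sum_{k\ge1}\sum_iu_i(r_k)^p\le N(\eps)$. Apply
Minkowski's inequality.

(iii) Here $1<q<2$ and $q-1=1/(p-1)$. Let $\nu$ be the probability measure
that puts mass $\nu_i=A_i^p/\Sigma$ at $s_i$. Set
\[
m_i(\eps)=\nu\big([s_i,\tau_i(\eps))\big)\ge\nu_i,\qquad
I_i=\int_{\{\eps:\,\tau_i(\eps)<\infty\}}
\Big(\frac{\eps}{m_i(\eps)}\Big)^{q-1}d\eps .
\]
If $ph^{p-1}\nu\{u_i>h\}<\eps<d_i(h)$, then \eqref{e:layer} gives
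$\tau_i(\eps)<\infty$ and $m_i(\eps)\le\nu\{u_i>h\}$. It follows that
$h<(\eps/(p\,m_i(\eps)))^{q-1}$. Comparing areas in the $(h,\eps)$-plane, we
get $A_i-\int u_i^p\,d\nu\le p^{1-q}I_i$. The same argument applies to $cu_i$
for any $c>0$, with $\nu$ unchanged, so
\begin{equation}\label{e:young}
cA_i-c^p\int u_i^p\,d\nu\le p^{1-q}I_i .
\end{equation}
Take $c=\gamma\nu_i^{-1/p}$, multiply by $\nu_i$ and sum. Since
$\sum_i\nu_i^{1/q}A_i=\Sigma^{1/p}$ and $\sum_i\int u_i^p\,d\nu\le1$, we get
$\gamma\Sigma^{1/p}-\gamma^p\le p^{1-q}\sum_i\nu_iI_i$. Maximizing over
$\gamma>0$ gives
\begin{equation}\label{e:energy}
\Sigma^{q-1}\le q\sum_i\nu_iI_i .
\end{equation}
Fix $\eps$ and a bounded cell $\Gamma$, and list the indices with
$s_i\in\Gamma$ in order of decreasing $s_i$. Then $m_i(\eps)$ is at least the
sum of the masses listed up to and including $i$. Therefore
\[
\sum_{s_i\in\Gamma}\nu_i\,m_i(\eps)^{1-q}\le\int_0^{\nu(\Gamma)}y^{1-q}\,dy
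=\frac{\nu(\Gamma)^{2-q}}{2-q}.
\]
By H\"older's inequality, the sum over the bounded cells is at most
$N(\eps)^{q-1}/(2-q)$. Insert this into \eqref{e:energy} and note that
$q/(2-q)=1/(2\kappa-1)$.
\end{proof}

\begin{example}
Let $t_0=0$, $\kappa=2/3$ and $\mu(t)=2(1+t)^{-\alpha}-|\sin2t|$ with
$\alpha>0$. This gain is a UASF. For large $k$ it is positive on exactly one
interval $(a_k,b_k)$ near $k\pi/2$, and $h_k$ is of exact order $k^{-2\alpha}$.
The falls of $M$ between these intervals tend to $1/3$. By Theorem
\ref{t:tests}(i) and Lemma \ref{l:S},
\[
\cS<\infty\iff\sum_kk^{-6\alpha}<\infty\iff\alpha>1/6 .
\]
By comparison, $\int^\infty\mu_+dt<\infty$ only for $\alpha>1/2$. Without noise
and with $e=0$, every $\alpha>0$ gives convergence, since then
$V^{1/p}\le\max\{v_0^{1/p}+M(t),\,M(t)-\min_{[0,t]}M\}\to0$.

For $\alpha<1/6$, divergence does not need intense pulses of noise. Choose
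$L>0$ such that $m=2+L^{-2}$ satisfies $3\alpha m\le1$, and consider
\[
dx=\tfrac12\big(\mu(t)-L^2\mu_-(t)\big)x^{1/3}\,dt
+L\sqrt{\mu_-(t)}\,x^{2/3}\,dW .
\]
The coefficients have linear growth uniformly in $t$, and $V=x^2$ satisfies
$\cL V=\mu V^{2/3}$. So all hypotheses of \cite[Theorem 1]{ZY} hold. Starting
from $x_0\ge0$, construct a solution as follows. Where $\mu>0$, keep
$x^{2/3}-M$ constant. Where $\mu\le0$, solve the equation until $x=0$ and stay
there until $\mu$ is positive again. For $x\ge0$,
\[
\cL x^m=\tfrac m2\,\mu_+(t)\,x^{m-2/3}\ge0,
\]
and $x^m$ increases by at least $h_k^{3m/2}$ on $[a_k,b_k]$. If $\tau_R$ is the
hitting time of $R>x_0$, Dynkin's formula gives
\[
R^m\ge Ex(t\wedge\tau_R)^m\ge P\{\tau_R=\infty\}\sum_{b_k\le t}h_k^{3m/2}.
\]
The series diverges because $3\alpha m\le1$. Hence this solution is a.s.\
unbounded.
\end{example}

\begin{example}\label{x:W}
For every $\kappa\in(0,1)$ there is a bounded continuous UASF with
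\begin{equation}\label{e:ex}
\Var[t_0,\infty]<\infty,\qquad
N(\eps)=O\big(\eps^{-p}\log^{1-p}(1/\eps)\big)\ \text{ as }\eps\to0,\qquad
\cS=\infty .
\end{equation}
Below, $c$ and $C$ denote positive constants that depend only on $p$. The
Weierstrass sums $\psi_n(s)=\sum_{j=1}^n2^{-j/p}\sin(2\pi2^js)$ satisfy
\begin{equation}\label{e:holder}
|\psi_n(s)-\psi_n(s')|\le C\min\{|s-s'|^{1/p},\ 2^{n/q}|s-s'|\}.
\end{equation}

We first show that the relaxed $p$-variation $S_n$ of $\psi_n$ on $[0,2]$ is at
least $cn^{p-1}$. The function $\Delta_j(s)=\psi_n(s+2^{-j-1})-\psi_n(s)$ has
mean zero on $[0,1]$, and
$\int_0^1\Delta_j(s)\sin(2\pi2^js)\,ds=-2^{-j/p}$. Hence
$\int_0^1(\Delta_j)_+ds\ge\frac122^{-j/p}$. For $s\in[0,1]$ consider the
profile
\[
u_s=\sum_{j=1}^n2^{j/p}\,\one_{\{\Delta_j(s)>0\}}\,\one_{[s,s+2^{-j-1})}.
\]
Summing a geometric series gives $u_s^p\le C\sum_j2^j\one_{[s,s+2^{-j-1})}$.
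For an optimal clock $\omega$, Jensen's inequality and \eqref{e:clock} now give
\[
\Big(\frac n2\Big)^p\le\int_0^1\Big(\int u_s\,d\psi_n\Big)^pds
\le C\sum_{j=1}^n2^j\int_0^1\big(\omega(s+2^{-j-1})-\omega(s)\big)\,ds
\le CnS_n .
\]

Next let $n$ run through the powers of two that are large enough to have
$2^{-n}|\psi_n|\le1/4$. For each such $n$ take
$L_n=\lceil2^{np}n^{1-p}\rceil$ copies of the path $2^{-n}\psi_n$ on $[0,2]$.
List all these blocks in one sequence, indexed by $i\ge0$, and let $t_0=0$. On
$[2i,2i+1]$, let $M+i$ run through block $i$, using a fixed smooth increasing
time change with zero derivative at both ends. On $[2i+1,2i+2]$, let $M$
decrease from $-i$ to $-i-1$ in a fixed smooth way, again with zero derivative
at both ends. Then $\mu=p\dot M$ is continuous, and it is bounded by
\eqref{e:holder}. It is a UASF because $|M(t)+t/2|\le1$.

The functional \eqref{e:S} is invariant under increasing time changes. So Lemma
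\ref{l:S}(ii) gives $\cS\ge\sum_nL_n2^{-np}cn^{p-1}=\infty$. An interval over
which $M$ has positive increment meets only one block, and restricting it to
that block does not decrease the increment. By \eqref{e:holder}, it follows
that $\Var[0,\infty]\le C\sum_nn^{1-p}<\infty$ and that
\[
\eps^pN(\eps)\le C\eps^p\sum_nL_n\min\{2^{-np}\eps^{-p},\eps^{-1}\}
\le C\sum_nn^{1-p}\min\{1,\ 2^{np}\eps^{p-1}\}.
\]
The terms with $2^{np}\le\eps^{-(p-1)/2}$ contribute at most
$C\eps^{(p-1)/2}$. The others have $n\ge c\log(1/\eps)$ and contribute at most
$C\log^{1-p}(1/\eps)$. This proves \eqref{e:ex}.
\end{example}

\begin{remark}
Example \ref{x:W} shows that $\cS$ cannot be replaced by the upward
$p$-variation in Corollary \ref{c:iff}. It also shows that Theorem
\ref{t:tests}(iii) is sharp on the logarithmic scale. For $\kappa>1/2$, the
bound $N(\eps)=O(\eps^{-p}\log^{-\gamma}(1/\eps))$ as $\eps\to0$ implies
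$\cS<\infty$ if $\gamma>p-1$, and it does not if $\gamma=p-1$. Here we use that
$N$ vanishes for large $\eps$ as soon as it is finite for one $\eps$.
\end{remark}

\section{Conclusions}

With a sign-changing gain, the inequality $\cL V\le\mu(t)V^\kappa$ allows
solutions to restart from the origin, and noise can accumulate these restarts.
The relaxed $p$-variation $\cS$ measures this effect exactly. Its finiteness
gives bounded mean and almost sure convergence of $V$ for every
$\kappa\in(0,1)$, and it can be checked by counting the rises of $\int\mu$. The
converse was proved for nonnegative It\^o processes for every $\kappa$, and for
scalar systems with a quadratic Lyapunov function when $\kappa>1/2$. Random
gains, and systems with a prescribed bound on the noise, may have different
criteria and have not been treated.

\end{document}
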